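# Exact Convergence Conditions for the DDT System of a Minor Component Analysis Algorithm, and Convergence in Direction Beyond Them

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Minor component analysis (MCA) estimates an eigenvector for the smallest eigenvalue of a correlation matrix. We study the deterministic discrete time (DDT) system of the MCA algorithm of Chen, Wu, Peng, Gong and de Albuquerque. Let $\sigma_1>\sigma_m$ be the extreme eigenvalues, $\mu$ the learning rate, and $c>\sigma_m$ the constant in the algorithm, originally $0.5$. If $\mu(\sigma_1-\sigma_m)<2$ and $\mu(c-\sigma_m)\le2$, the weight vector converges to a minor eigenvector from almost every initial vector of norm less than $2/\mu+c-\sigma_1$. This radius is optimal, and at every other learning rate such convergence occurs only on a null set. We also prove that, if $\mu(\sigma_1-\sigma_m)<2$, the direction still converges exponentially from almost every point of this ball for $\mu(c-\sigma_m)\le2.7$. This range includes the whole period-doubling cascade of the weight norm and the onset of chaos. For convergence from every vector of norm at most $c-\sigma_m$ with nonzero minor part, the best universal constant in the last condition lies between $2.7$ and $2\sqrt2$.

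**INDEX TERMS** Minor component analysis (MCA), neural networks, deterministic discrete time (DDT) method, learning rate, chaos.

## I. INTRODUCTION

Minor components are needed in total least squares, curve fitting and array signal processing. A linear neuron with an anti-Hebbian rule can estimate them without an eigenvalue decomposition [1], [2]. Such rules are often run with a constant learning rate. They are then studied by the DDT method [3], [4], which averages over the input and keeps time discrete.

Chen *et al.* [5] proposed an MCA rule whose DDT system is

$$\theta(t+1)=\theta(t)-\mu\left[R\theta(t)-(c-\|\theta(t)\|)\theta(t)\right],\tag{1}$$

with $c=0.5$. Their correlation matrix $R$ has eigenvalues $\sigma_1>\dots>\sigma_m\ge0$, with $\sigma_m<0.5$, and unit minor eigenvector $a_m$. Their main result [5, Theorem 3] gives $\theta(t)\to\pm(0.5-\sigma_m)a_m$ when $\theta^T(0)a_m\neq0$ and

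$$\mu\le\min\left\{2,\frac1{\sigma_1+|2\sigma_m-0.5|},\frac1{0.5-\sigma_m}\right\},\qquad\|\theta(0)\|\le1-2\sigma_m.\tag{2}$$

System (1) is also gradient descent on $\frac12\theta^T(R-cI)\theta+\frac13\|\theta\|^3$. Carmon and Duchi [6] proved global rates for such objectives with an additional linear term. They use a special initialization and steps no larger than $1/(4\|R-cI\|)$, for which the norm is monotone.

Large steps have been studied for other iterations. Lv and Yi [7] exhibited chaos in an MCA algorithm. Chen *et al.* [8] described the transition to chaos in quadratic regression models that split into scalar maps. Liang and Montúfar [9] found the convergence region for the factorization of a scalar. The result closest in spirit to ours is due to Moon [10]. For the factorization of a rank-one target, it shows that almost every trajectory from an explicit region approaches a line segment, even beyond the stability threshold. For targets of higher rank, the theorem in [10] requires equal nonzero singular values and a step below the threshold.

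We treat (1) in every dimension and allow repeated eigenvalues. Assume $\sigma_1>\sigma_m$ and $c>\sigma_m$, and put

$$d=\mu(c-\sigma_m),\qquad D=\mu(\sigma_1-\sigma_m).$$

Our results are as follows.

1. The weights converge to a minor eigenvector from a set of positive measure if and only if $d\le2$ and $D<2$. This interval of learning rates is at least twice as long as that in (2).
2. For $d\le2.7$, the direction converges from every vector of norm at most $c-\sigma_m$ with nonzero minor part if and only if $D<2$. The constant $2.7$ cannot be replaced by a number above $2\sqrt2\approx2.83$.
3. For $d\le2.7$ and $D<2$, almost every trajectory either converges in direction or escapes to infinity. We give an exact test for escape and the largest admissible balls of initial vectors about the origin.

Under (2), the minor component gains on all the others at every step. This fails at large learning rates, and for $d>2$ there is no stable minor equilibrium about which to linearize. We compare the components over blocks of at most four steps, which does not require knowing the long-term behavior of the norm.

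Section II analyzes the weight norm, and Section III compares the eigencomponents. Section IV proves the convergence theorems and their sharpness. Section V concludes.

## II. ANALYSIS OF THE WEIGHT NORM

Throughout, $R$ is symmetric, with eigenvalues $\sigma_1\ge\dots\ge\sigma_m$ and orthonormal eigenvectors $a_1,\dots,a_m$. We assume $\sigma_1>\sigma_m$, $c>\sigma_m$ and $\mu>0$. Let $P$ be the orthogonal projector onto the eigenspace of $\sigma_m$. Define

$$x_j(t)=\mu a_j^T\theta(t),\quad r_t=\mu\|\theta(t)\|,\quad u_t=\mu\|P\theta(t)\|,\quad z_j=1-\mu(\sigma_j-\sigma_m).$$

Then (1) becomes $x(t+1)=T(x(t))$, where

$$x_j(t+1)=(z_j+d-r_t)\,x_j(t),\qquad j=1,\dots,m.\tag{3}$$

The minor coordinates are those with $z_j=1$. The condition $D<2$ means that every $z_j$ lies in $(-1,1]$.

We measure the direction error by

$$\tau(t)=\frac{\|(I-P)\theta(t)\|}{\|P\theta(t)\|},$$

with $\tau(t)=\infty$ if $P\theta(t)=0$. A trajectory *converges in direction* if $\tau(t)\to0$. Null sets refer to Lebesgue measure, and constants in exponential bounds may depend on the trajectory.

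On the minor eigenspace, as long as $r_t\le1+d$, the norm follows the logistic map

$$f(r)=r(1+d-r),\qquad f(d+e)=d-e(d-1+e).\tag{4}$$

Its fixed point $d$ loses stability at $d=2$. The subsequent period doublings accumulate at $d\approx2.5699$, beyond which chaotic orbits occur [11].

Off this eigenspace the norm obeys no closed recursion. The next two lemmas take its place.

### A. GROWTH ABOVE THE EQUILIBRIUM NORM

Following Akaike's analysis of steepest descent [12], we regard the normalized squared coordinates as a probability distribution.

**Lemma 1:** If $D<2$ and $r_{t+1}>r_t>d$ for some $t$, then the norm tends to infinity.

*Proof:* Put $e=r_t-d$, $q=r_{t+1}/r_t>1$, $\Delta=r_{t+1}-r_t$ and $y_j=e-z_j$. Let $E$ denote averaging with weights $x_j^2(t)/r_t^2$, so that $Ey^2=q^2$ and $Ey^4\ge q^4$. Multiplying $(y_j-e)^2\le1$ by $y_j^2$ and averaging gives

$$2e\,Ey^3\ge Ey^4-Ey^2\ge q^4-q^2>0.$$

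Consequently,

$$r_{t+2}^2=r_t^2\,E\left[y^2(y+\Delta)^2\right]\ge r_t^2q^4.$$

Thus $r_{t+2}\ge qr_{t+1}$, and induction completes the proof. ∎

### B. RETURN AFTER AN OVERSHOOT

**Lemma 2:** Let $d\le2.7$ and $D<2$. Suppose that $r_t=d-s\le d$ and $r_{t+1}=d+e>d$. Then

$$0<s<d-1,\qquad e\le s(d-1-s)\le0.7225,\tag{5}$$

and $r_{t+2}<d$.

*Proof:* Put $h=s(d-1-s)$. Since $|z_j+s|\le1+s$, we have $r_{t+1}\le(d-s)(1+s)=d+h$. This gives (5), because $h\le(d-1)^2/4$. It also gives $h\le(d-1)/2$ and $2d+h\le5d/2$.

From (3),

$$
\begin{aligned}
r_{t+2}^2-(1-e)^2r_{t+1}^2&=\sum_jx_j^2(t)(1-z_j)(z_j+s)^2(2e-1-z_j),\\
(d+h)^2-r_{t+1}^2&=\sum_jx_j^2(t)(1-z_j)(1+z_j+2s).
\end{aligned}\tag{6}
$$

Let $B=\max\{(1-s)_+^2/s,\,3/2\}$, where $y_+=\max\{y,0\}$. We claim that, for $z\in(-1,1]$,

$$(z+s)^2(2e-1-z)\le eB(1+z+2s).\tag{7}$$

The left side is nonpositive if $z\ge2e-1$. Otherwise $0<2e-1-z\le2e$, and there are two situations.

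*Situation 1: $z\le-s$.* Here $(z+s)^2\le(1-s)_+^2$ and $1+z+2s\ge2s$, so (7) holds.

*Situation 2: $-s<z<2e-1$.* Here $z+s\le(1+z+2s)/2$, and also

$$z+s<s+2h-1\le\frac{(2d-1)^2}{8}-1<\frac32.$$

Again (7) holds.

Next, we have

$$Bh(2d+h)\le2d(d-1).\tag{8}$$

If $B=3/2$, this follows from the bounds on $h$ and $2d+h$ above. Otherwise $s<1$, and $h\le2ds$ bounds the left side by $2d(d-1)(1-s)^2(1+s)$, which suffices.

Since $h(2d+h)\le2d$, we also have

$$(d+h)^2-r_{t+1}^2=h(2d+h)-e(2d+e)\le(1-e)h(2d+h).$$

Write $F=(1-e)(d+e)$. Combining this inequality with (6)–(8) yields

$$r_{t+2}^2\le F^2+2d(d-1)e(1-e).$$

Finally, $d-F>e(d-1)$ and $d+F\ge2d(1-e)$. Hence the right side is less than $d^2$. ∎

### C. EXCEPTIONAL INITIAL VECTORS

The next lemma is a version of the standard principle that unstable fixed points attract only null sets; see [13]. We include a proof because $T$ is not invertible. Call a trajectory *generic* if none of its coordinates ever vanishes.

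**Lemma 3:** For any $d,D>0$, almost every initial vector has a generic trajectory. Moreover, fix $\epsilon\in\{1,-1\}$. Only for a null set of initial vectors does $\epsilon^tx(t)$ converge to a point $p\ne0$ at which the Jacobian $T'(p)$ has an eigenvalue of modulus greater than one.

*Proof:* The Jacobian

$$T'(x)=\operatorname{diag}(z_j+d-\|x\|)-xx^T/\|x\|\tag{9}$$

is symmetric. Its determinant is analytic on the connected set $\mathbb R^m\setminus\{0\}$ and is nonzero for large $\|x\|$. So $T$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Applying this repeatedly to the coordinate hyperplanes proves the first assertion.

Since $T$ is odd, $\epsilon^tx(t)$ is an orbit of $S=\epsilon T$. At a point $p$ as in the statement, let $V$ be spanned by the eigenvectors of $S'(p)$ with eigenvalues of modulus greater than one. Let $1+4\eta$ be the least of these moduli. Choose a closed ball about $p$, not containing $0$, on which $\|S'-S'(p)\|\le\eta$.

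Split the difference of two points in the ball as $\delta_V+\delta_\perp$. If $\|\delta_\perp\|\le\|\delta_V\|$, the difference of their images satisfies

$$\|\delta_V'\|\ge(1+2\eta)\|\delta_V\|\ge\|\delta_\perp'\|.$$

Thus each translate of $V$ contains at most one point whose orbit stays in the ball. The set of such points is closed, and it is null by Fubini's theorem. The interiors of countably many of these balls cover all possible $p$. Taking iterated preimages finishes the proof. ∎

## III. COMPARISON OF THE EIGENCOMPONENTS

In this section we assume

$$d\le2.7,\qquad D<2,\qquad r_0\le d,\qquad u_0>0.\tag{10}$$

By Lemma 2, time splits into blocks, each beginning at a norm $r_t=d-s\le d$. A *single block* is one step with $r_{t+1}\le d$. A *double block* is two steps with $r_{t+1}=d+e>d$.

The minor coordinates are multiplied by at least $0.2775$ at every step, and all multipliers are bounded. It therefore suffices to estimate $|x_j(t)|/u_t$ at the ends of blocks.

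Write $z=z_j$. A single block multiplies this ratio by

$$\frac{|z+s|}{1+s}\le1-\frac{1-|z|}{4}.\tag{11}$$

A double block multiplies it by $|p(z)|/p(1)$, where $p(z)=(z+s)(z-e)$. We call these numbers the *factors* of the blocks. For a double block,

$$p(1)-p(z)=(1-z)(1+z+s-e),\qquad0<p(1)<3,\tag{12}$$

and (5) gives

$$e\le s(1.7-s),\qquad e-s\le0.1225,\qquad s+e\le1.8225.\tag{13}$$

The factor of a double block can exceed one either near the vertex of $p$ or near $z=-1$. We treat these cases by different methods.

### A. COMPONENTS WITH $z_j\ge-7/8$

**Lemma 4:** Under (10), if $-7/8\le z_j<1$, then $|x_j(t)|/u_t\to0$ exponentially.

*Proof:* Single blocks are covered by (11). For a double block, (12) and (13) give

$$\frac{p(z)}{p(1)}\le1-\frac{1-z}{1200}.\tag{14}$$

To bound negative values of $p$, put

$$M=-\min_{\mathbb R}p=\frac{(s+e)^2}{4}<0.84,\qquad N=\frac{M}{p(1)}=\frac{(s+e)^2}{4(1+s)(1-e)}.$$

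The quantity $N$ increases with both $s$ and $e$. We need three estimates:

$$N<0.99\ \text{ if }s\le0.7,\qquad N<0.61\ \text{ if }s\ge1.4,\qquad N\le\tfrac54\ \text{ always}.\tag{15}$$

In the first case $e\le0.7$, so $N\le49/51$. In the second, $e\le0.42$, so $N\le0.84/(2.4\cdot0.58)$. For the third, it suffices to take $e=s(1.7-s)$. With $y=s-0.9\in[-0.9,0.8]$, exact expansion gives

$$
\begin{aligned}
5p(1)-4M&=0.0356-0.566y+y^2(12.43+6.8y-y^2)\\
&\ge0.0356-0.566y+5.5y^2>0,
\end{aligned}
$$

since the last quadratic has negative discriminant.

Call a double block *exceptional* if $N>0.99$. By (11) and (14), the factors of all other blocks are bounded by a constant less than one. We show that an exceptional block is compensated by its successor.

Suppose an exceptional block begins at time $t$. By (15), $s>0.7$, and hence $e<s$ and $d>1.7$. Then $p(-1)\le p(1)<M/0.99$, so convexity gives $|p|\le M/0.99$ on $[-1,1]$. Also $s+e\le s(d-s)$ by (5). Therefore

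$$r_{t+2}\le\frac{(d-s)^3s^2}{4\cdot0.99}\le\frac{27d^5}{3125\cdot0.99}<0.009\,d^5,$$

where we used that $(d-s)^3s^2$ is largest at $s=2d/5$.

The concave function $d-0.009d^5$ exceeds $1.4$ at both $d=1.7$ and $d=2.7$. So the next block has parameter $s'=d-r_{t+2}\in(1.4,2.7)$, and it is not exceptional by (15). Its factor is at most

$$\max\left\{0.61,\ \frac{z+2.7}{3.7}\right\}<1.\tag{16}$$

Indeed, $z+s'>0$. If the block is single, or is double with overshoot $e'\le z$, its factor is at most $(z+s')/(1+s')$. If it is double with $e'>z$, its polynomial is negative at $z$, and (15) applies.

We now multiply the two factors. If $p(z)\ge0$ in the exceptional block, the product is bounded by the right side of (14). Otherwise, write

$$y=z-\frac{e-s}{2},\qquad L=2.7+\frac{e-s}{2}\in(1.85,2.7).$$

Then

$$|p(z)|(z+2.7)=(M-y^2)(L+y)\le ML+\frac{M^2}{4L}<2.9M.$$

The first inequality is immediate for $y\le0$. For $y>0$, it follows from $My-Ly^2\le M^2/(4L)$. By (15) and (16), the product of the two factors is at most

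$$\frac54\max\left\{0.61,\frac{2.9}{3.7}\right\}<0.99.$$

Merge each exceptional block with its successor. The resulting blocks have length at most four, and their factors are bounded by a constant less than one. ∎

### B. COMPONENTS WITH $z_j<-7/8$

For these components the ratio can increase over many consecutive blocks. We therefore use the product $u_t|x_j(t)|$ together with the ratio.

**Lemma 5:** Under (10), if $-1<z_j<-7/8$, then $|x_j(t)|/u_t\to0$ exponentially.

*Proof:* Put $w=-z_j$. At the beginning of a block, write $u=u_t$, $v=|x_j(t)|$ and $r=d-s$. Primes denote values at its end. Define

$$W=\max\left\{uv,\ \frac{11}{4}\,\frac vu\right\}.$$

We show that $W'\le\kappa W$, with a fixed $\kappa<1$, for all sufficiently late blocks.

First consider the product. The first step multiplies $uv$ by $(1+s)|s-w|$. The second, if present, multiplies it by $(1-e)(w+e)<1$. Since $u\le r$, we have $uv\le W\min\{1,4r^2/11\}$. Thus

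$$u'v'\le(1+s)|s-w|\min\{1,4r^2/11\}\,W\le\max\{w,0.98\}\,W.\tag{17}$$

To check the last inequality, note that $(1+s)(w-s)\le w$ for $s\le w$, and that $(1+s)(s-w)\le2.3\cdot0.425<0.98$ for $w<s\le1.3$. For $s>1.3$,

$$
\begin{aligned}
(1+s)(s-w)r^2&\le\left[(1+s)(2.7-s)\right]\left[(s-\tfrac78)(2.7-s)\right]\\
&\le3.22\cdot0.9125^2<0.98\cdot\tfrac{11}4.
\end{aligned}
$$

Next consider the ratio. Single blocks are covered by (11). For double blocks there are three situations.

*Situation 1: $s>w$.* By (13),

$$1-e\ge\tfrac14+(s-0.85)^2\ge s-0.85>s-w.$$

Hence the factor is at most $(1+e)/(1+s)\le1.7225/1.875<0.92$.

*Situation 2: $e\le s\le w$.* Here $p(-w)\ge0$, and (12) bounds the factor by $1-(1-w^2)/3$.

*Situation 3: $e>s$.* By (5), $r=d-s>2$, so $s<0.7$. Using (13),

$$p(1)-\tfrac92(e-s)\ge1-3.85s+3.8s^2+s^3>0,$$

because $3.85^2<4\cdot3.8$. The factor is therefore at most

$$\frac{(1-s)(1+e)}{p(1)}=1+\frac{2(e-s)}{p(1)}\le\frac{13}{9}.\tag{18}$$

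We show that such an overshoot requires a large minor part. Let $U$ be the norm, at the beginning of the block, of the coordinates with $z_i\ge-7/8$. The remaining coordinates have $|z_i+s|\le1-s$. Thus

$$(d+s)^2<(d+e)^2\le(1+s)^2U^2+(1-s)^2(r^2-U^2).$$

Rearranging, and using $r=d-s>2$, gives

$$U^2>d+\frac{(2-s)r^2}{4}>d+2-s>4.$$

By Lemma 4, $U/u\to1$ along the trajectory. So $u^2>3.99$ in every sufficiently late block of this kind. Then (18) gives

$$\frac{11}{4}\,\frac{v'}{u'}\le\frac{143}{36u^2}\,uv\le0.996\,W.$$

Together with (17), these estimates show that $W$ decays exponentially. Since $v/u\le4W/11$, the lemma follows. ∎

## IV. IMPROVED CONVERGENCE THEOREMS

Define two radii,

$$\rho_1=\frac2\mu+c-\sigma_1,\qquad\rho_0=\min\left\{\rho_1,\ \frac1\mu+c-\sigma_m\right\}.$$

Thus $\mu\rho_1=d+2-D$ and $\mu\rho_0=\min\{d+2-D,\,d+1\}$. When $D<2$, both radii exceed $c-\sigma_m$. We establish boundedness, then convergence in direction, and then convergence of the weights.

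### A. BOUNDEDNESS

**Theorem 1:** Let $\mu(c-\sigma_m)\le2.7$ and $\mu(\sigma_1-\sigma_m)<2$. A trajectory of (1) is unbounded if and only if

$$\|\theta(t+1)\|>\|\theta(t)\|>c-\sigma_m\quad\text{for some }t,\tag{19}$$

and in that case $\|\theta(t)\|\to\infty$. Every trajectory with $\|\theta(0)\|<\rho_1$ is bounded.

*Proof:* If (19) holds, apply Lemma 1. If it fails, either the norm is nonincreasing throughout, or $r_t\le d$ at some time. In the latter case Lemma 2 bounds all later norms by $d+0.7225$.

When $d<r_t<d+2-D$, all multipliers in (3) lie in $(-1,1)$. So if $r_0<\mu\rho_1$, the norm decreases until it first enters $[0,d]$, or decreases forever. In both cases it is bounded. ∎

### B. CONVERGENCE IN DIRECTION

**Theorem 2:** Let $\mu(c-\sigma_m)\le2.7$ and $\mu(\sigma_1-\sigma_m)<2$.

(a) If $\|\theta(0)\|<\rho_0$ and $P\theta(0)\ne0$, then

$$\frac{\theta(t)}{\|\theta(t)\|}\to\frac{P\theta(0)}{\|P\theta(0)\|}$$

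exponentially.

(b) For almost every $\theta(0)\in\mathbb R^m$, either $\|\theta(t)\|\to\infty$ or $\tau(t)\to0$ exponentially. The second alternative holds for almost every $\theta(0)$ with $\|\theta(0)\|<\rho_1$.

*Proof:* Consider a bounded trajectory with $u_t>0$ for all $t$. By Theorem 1, there are three situations.

*Situation 1: $r_t\le d$ for some $t$.* Lemmas 4 and 5, applied from that time, show that $\tau(t)\to0$ exponentially.

*Situation 2: $r_t>d$ for all $t$, and $r_t$ is nonincreasing with limit $d$.* If $z_j<1$, the one-step factor of $|x_j(t)|/u_t$ tends to $|z_j|<1$. Again $\tau(t)\to0$ exponentially.

*Situation 3: $r_t$ is nonincreasing with limit $d+e$, where $e>0$.* The multiplier of $x_j$ tends to $z_j-e<1$. Coordinates with $z_j-e>-1$ tend to zero. Those with $z_j-e<-1$ vanish after finitely many steps, since the trajectory is bounded.

The remaining coordinates have $z_j=e-1$. They share one multiplier, which tends to $-1$, and their norm tends to $d+e$. Hence $(-1)^tx(t)$ converges to a nonzero vector $p$ supported on these coordinates. By (9),

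$$T'(p)p=-(1+\|p\|)p.$$

Lemma 3 confines this situation to a null set. It also requires $e=1+z_j\ge2-D$, and therefore $r_0\ge\mu\rho_1$.

Almost every trajectory is generic, so (b) follows from these situations and Theorem 1.

Under the assumptions of (a), the proof of Theorem 1 gives $r_t<d+1$ for all $t$. Thus $P\theta(t)$ is always a positive multiple of $P\theta(0)$. Situation 3 is excluded, which proves (a). ∎

### C. CONVERGENCE OF THE WEIGHT VECTOR

**Lemma 6:** Let $d\le2$, with $D$ arbitrary. If $\tau(t)\to0$ and $\liminf r_t\le d$, then $r_t\to d$ and

$$\theta(t)\to\pm(c-\sigma_m)\frac{P\theta(0)}{\|P\theta(0)\|}.\tag{20}$$

*Proof:* Since $r_t=u_t\sqrt{1+\tau^2(t)}$, we have

$$r_{t+1}=(1+o(1))\,r_t\,|1+d-r_t|.$$

Choose $b$ with $d\le\max f=(1+d)^2/4<b<1+d$. At large times the interval $(0,b]$ is entered and never left. Thereafter $r_{t+1}/r_t$ is bounded below by a positive constant, and it eventually exceeds one whenever $r_t\le d/2$. So the limit points of $r_t$ form a compact set $K\subset(0,b]$ with $f(K)=K$.

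Write $\max K=d+e$ and $\min K=d-s$. Recall that $f(r)>r$ for $0<r<d$ and $f(r)<r$ for $r>d$.

If $e>0$, a preimage of $\max K$ in $K$ must be $d-s_0$ with $0<s_0\le s$. Then (4) gives $e\le s_0(1-s_0)$. Likewise, if $s>0$, a preimage of $\min K$ in $K$ must be $d+e_0$ with $0<e_0\le e$, and then $s\le e(1+e)$.

Thus, if either of $e$ and $s$ is positive, both are, and

$$s\le s_0(1-s_0)(1+s_0)<s_0\le s.$$

This is impossible, so $K=\{d\}$. Finally, $P\theta(t)$ stays on one line and its multiplier tends to $1$. This proves (20). ∎

**Theorem 3:** Let $\mu(c-\sigma_m)\le2$ and $\mu(\sigma_1-\sigma_m)<2$. If $\|\theta(0)\|<\rho_0$ and $P\theta(0)\neq0$, then (20) holds with the plus sign.

Moreover, apart from a null set of initial vectors, every bounded trajectory satisfies (20) and

$$\lim_{t\to\infty}\tau(t)^{1/t}=\max_{j:\,\sigma_j>\sigma_m}|1-\mu(\sigma_j-\sigma_m)|.\tag{21}$$

In particular, this holds for almost every $\theta(0)$ with $\|\theta(0)\|<\rho_1$.

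*Proof:* In Situations 1 and 2 of Theorem 2, we have $\liminf r_t\le d$, so Lemma 6 applies. Theorem 2(a) determines the sign. On a generic trajectory, each ratio $|x_j(t)|/u_t$ is positive and has one-step factor tending to $|z_j|$. Taking $t$-th roots gives (21). ∎

### D. SHARPNESS OF THE CONDITIONS

**Theorem 4:**

(a) If $d>2$ or $D\ge2$, then $\theta(t)$ converges to a nonzero minor eigenvector only for a null set of initial vectors. If $d\le2$ and $D\ge2$, even convergence in direction occurs only on a null set.

(b) If $D\ge2$, some trajectory with $\|\theta(0)\|=c-\sigma_m$ and $P\theta(0)\ne0$ does not converge in direction.

(c) For every $R$, $c$ and $\mu$ allowed in Theorem 2 or 3, neither $\rho_0$ nor $\rho_1$ can be increased in that theorem.

(d) If $d>2\sqrt2$ and $D=\sqrt2$, there is a trajectory of period four, with $\|\theta(0)\|<c-\sigma_m$ and $P\theta(0)\neq0$, that does not converge in direction.

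*Proof:* (a) A nonzero limit $p$ of $x(t)$ in the minor eigenspace is a fixed point, so $\|p\|=d$. By (9), $T'(p)$ has the eigenvalues $1-d$ and $1-D$. Lemma 3 settles the cases $d>2$ and $D>2$.

Let $D=2$ and $d\le2$, and suppose a generic trajectory converges to such a $p$. Put $e_t=r_t-d\to0$. Let $v_t>0$ be the norm of the coordinates with $z_j=-1$, and let $g_t$ be the squared norm of those with $|z_j|<1$. Then $v_t\to0$, and $g_t\to0$ exponentially. For large $t$,

$$v_{t+1}=(1+e_t)v_t,\qquad r_{t+1}^2=f(r_t)^2+4e_tv_t^2+O(g_t).$$

By (4),

$$e_{t+1}=-e_t(d-1+e_t-\beta_tv_t^2)+O(g_t),\qquad\beta_t=\frac4{r_{t+1}+f(r_t)}\to\frac2d.$$

Eventually,

$$|d-1+e_t-\beta_tv_t^2|\le(1+e_t)(1-v_t^2/2).$$

For $d<2$ this follows from $|d-1|<1$, and for $d=2$ it follows from $\beta_t\to1$. Hence $\xi_t=|e_t|/v_t$ satisfies

$$\xi_{t+1}\le(1-v_t^2/2)\xi_t+O(g_t/v_{t+1}).$$

The error terms are summable, because $v_{t+1}/v_t\to1$. So $\xi_t$ is bounded and $\sum v_t^2\xi_t<\infty$. It follows that $\sum e_t^2=\sum v_t^2\xi_t^2<\infty$. But

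$$u_{t+1}v_{t+1}=(1-e_t^2)u_tv_t$$

for large $t$, so $u_tv_t$ has a positive limit. This contradicts $v_t\to0$.

For the second assertion, note that $|x_1(t)|/u_t$ cannot decrease at a step with $r_t\ge d$ when $D\ge2$. A generic trajectory with $\tau(t)\to0$ therefore has $\liminf r_t\le d$. Lemma 6 reduces the claim to the first assertion.

(b) If $D=2$, take $r_0=d$ with $x_1,x_m\ne0$ and all other coordinates zero. Each step only changes the sign of $x_1$.

For $D>2$ we use the following observation, valid for any $D$. Start on the $a_1$-axis with $r_0>\max\{0,d+2-D\}$. The multiplier is less than $-1$, and its modulus increases, so the norm eventually exceeds $d+3$. By continuity, all nearby trajectories also reach norm greater than $d+3$ with $x_1\ne0$. From then on the norm at least doubles at each step, and $|x_1|/u$ does not decrease. These trajectories diverge and do not converge in direction. When $D>2$ we may take $r_0=d$, which proves (b).

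(c) The same observation gives an open set of failing initial vectors in every ball of radius greater than $\rho_1$. Also, $r_0=d+1$ gives $P\theta(1)=0$. Together these facts prove (c).

(d) Put $r_0=d-\sqrt2$ and $S=1+\sqrt2$. Since $r_0>\sqrt2$, we have $r_0<r_0+2<Sr_0$. So there are $u,v>0$ with

$$u^2+v^2=r_0^2,\qquad S^2u^2+v^2=(r_0+2)^2.$$

The multipliers of $(x_m,x_1)$ are $(S,1)$ at norm $r_0$ and $(1/S,-1)$ at norm $r_0+2$. With all other coordinates zero, we obtain the orbit

$$(u,v)\mapsto(Su,v)\mapsto(u,-v)\mapsto(Su,-v)\mapsto(u,v).\qquad∎$$

### E. COMPARISON WITH THE EARLIER CONDITIONS

Let $c=0.5$ and $\sigma_m\ge0$. Condition (2) implies $D\le1$ and $d\le1$. In fact $d<1$, since $d=1$ would force $\mu=2$ and $\sigma_1=\sigma_m=0$. Therefore

$$\mu\rho_0=1+d>2d=\mu(1-2\sigma_m).$$

So Theorem 3 contains [5, Theorem 3], with a strictly larger initial ball at each learning rate allowed there.

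As an example, take $R=\operatorname{diag}(0.36,0.02,0)$.

| Result | Learning rates | What converges | Factor (21) at the largest rate |
|---|---|---|---|
| [5, Theorem 3] | $\mu\le50/43\approx1.16$ | weight vector | $42/43\approx0.977$ |
| Theorem 3 | $\mu\le4$ | weight vector | $0.92$ |
| Theorem 2 | $\mu\le5.4$ | direction | not applicable |

At $\mu=4$ the asymptotic exponential rate of the direction is about $3.5$ times the best one allowed by (2). At $\mu=5.4$ the norm on the minor axis follows the logistic map with parameter $3.7$. For almost every initial vector in the ball of radius $\rho_1$, the weights then fail to converge to a minor eigenvector, while their direction converges exponentially.

## V. CONCLUSIONS

For the DDT system (1), with $\sigma_1>\sigma_m$ and $c>\sigma_m$, the exact learning-rate conditions for convergence of the weights on a set of positive measure are $\mu(\sigma_1-\sigma_m)<2$ and $\mu(c-\sigma_m)\le2$. If only the direction is required, the second bound can be raised to $2.7$, past the onset of chaos in the norm. In both cases we determined the optimal radii for initial weight vectors.

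We have not determined the best universal constant in Theorem 2(a); it lies in $[2.7,\,2\sqrt2]$. As in [5], the results concern the averaged system, and the recursion driven by individual samples requires a separate analysis.
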